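\documentclass[11pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csub}{c_{\mathrm{sub}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Optimal Matching-based Clustering of Markov Mixtures\\ without a Separation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ sequences of length $n$ drawn from a finite mixture of Markov chains. Their Optimal Matching (OM) distances are known to determine the latent partition when all limiting within-component distances are smaller than all between-component ones. We remove this separation condition. For every metric cost scheme and every mixture with distinct kernels, a single matrix of OM distances determines the partition and the number of components exactly, with probability tending to one, provided $N\to\infty$ and $n\ge C\log N$. The matrix is computed on the first $\min\{n,\lfloor(\log N)^{7/6}\rfloor\}$ letters. The matrix of full-length distances determines the number of components, and all but a vanishing fraction of the labels, once $N$ exceeds a power of $n$. Both results cover hidden Markov models, and mixtures in which all normalized distances have the same limit. The estimators use no parameter of the mixture, but rely on exhaustive search.
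\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, edit distance, exact recovery, mixtures of Markov chains, hidden Markov models, isoperimetry.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H30; secondary 60J10, 62M05.

\section{Introduction}
\label{sec:intro}

In sequence analysis, a sample of categorical trajectories is usually reduced to a matrix of weighted edit distances, called Optimal Matching (OM) distances \cite{abbott}, and groups are then formed from this matrix alone. Khalifa \cite{khalifa} recently proved that this practice is consistent for certain mixtures of Markov chains. Let $\Gamma_{kk'}$ be the limit of the normalized OM distance between independent trajectories of components $k$ and $k'$. For $N\to\infty$ trajectories of length $n$ with $\log N=o(n)$, Theorems~3.3, 3.7 and~3.8 of \cite{khalifa} recover the partition and the number $K$ of components under the condition
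\begin{equation}
\label{eq:sep}
\max_k\Gamma_{kk}<\min_{k\ne k'}\Gamma_{kk'}.
\end{equation}

This condition is hard to verify, because the entries of $\Gamma$ generalize the Chv\'atal--Sankoff constants. It is also restrictive: in the simulations of \cite[Section~5.2]{khalifa}, it is confirmed for at most a third of the random mixtures with ten components. When it fails, has the reduction to OM distances destroyed the partition? We show that it has not, even if $\Gamma$ is a constant matrix.

\textbf{Contributions.} We assume only that the costs are metric and that the components have distinct stationary process laws. For Markov chains, this means distinct kernels.

Our main result, Theorem~\ref{thm:exact}, recovers the partition and $K$ exactly whenever $N\to\infty$ and $n\ge C\log N$. This range contains the whole growth regime of \cite{khalifa}, and the order $\log N$ is necessary in general even when the sequences themselves are observed \cite{lee}. The estimator sees one OM distance matrix, computed at the horizon $\min\{n,\lfloor(\log N)^{7/6}\rfloor\}$. If longer sequences are not truncated, Theorem~\ref{thm:full} still recovers $K$ and all but a fraction $O(1/n)$ of the labels, as soon as $N\ge n^A$ for a constant $A$. Corollary~\ref{cor:hmm} treats multichannel hidden Markov models. Proposition~\ref{prop:example} gives a mixture on which hierarchical clustering and $K$-medoids fail, and one for which $\Gamma$ is constant.

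The proofs go beyond the first-order quantities $\Gamma_{kk'}$. Let $a$ and $b$ come from two components that $\Gamma$ does not distinguish. A third sequence occasionally contains a piece of $a$ at a well-aligned position, and we show that this brings it closer to $a$ by more than it brings it closer to $b$. Thus the rows of the distance matrix coming from different components are separated by a margin. Isoperimetry shows that no such margin can split a single component.

The results concern the information contained in the matrix, and we do not give an efficient algorithm. Exact recovery from the \emph{full-length} matrix remains open when $\log N<n^{6/7}$ and two rows of $\Gamma$ coincide (see Remark~\ref{rmk:rows}).

\textbf{Related Work.} The closest work is \cite{khalifa}, whose model we adopt. Methods that read the transitions directly \cite{kausik,lee} do not need \eqref{eq:sep}, but do not apply to a distance matrix. Comparing rows of a distance matrix is an established idea in high-dimensional clustering \cite{terada,sarkar}; there the guarantees rest on differences between first-order limits. Isoperimetry was used for clustering in \cite{arora}.

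A string can be recovered from its edit distances to known, suitably designed strings \cite{ruth,hu,nonadaptive}. Here the reference strings are random and unobserved. Gromov's reconstruction theorem \cite{gromov} concerns unobserved random points, but uses an infinite sample from a fixed space.

The effect of inserted blocks and shared factors on longest common subsequences is studied in \cite{amsalu,bukh}. We also borrow local modification arguments from first-passage percolation \cite{vdbk}, the crossing property of alignment paths \cite{apostolico}, canonical paths \cite{jerrum}, and the union bound over hypotheses known as Occam's razor \cite{blumer}.

\textbf{Outline.} Section~\ref{sec:OM} states the probabilistic results on the OM distance. Section~\ref{sec:clustering} defines the estimators and states the recovery theorems. Section~\ref{sec:hmm} deals with hidden Markov models, and Section~\ref{sec:example} presents the examples. Section~\ref{sec:proofs} contains the proofs.

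\section{The Optimal Matching Distance beyond First Order}
\label{sec:OM}

\subsection{Costs and Sources}

Let $\Sigma$ be a finite alphabet. Substituting $\beta$ for $\alpha$ costs $\csub(\alpha,\beta)$, and inserting or deleting $\alpha$ costs $\delta(\alpha)$. The OM distance $d(x,y)$ is the least total cost of operations that turn the word $x$ into the word $y$. We keep Assumption~1 of \cite{khalifa}, in the following equivalent form.

\begin{assumption}[Metric costs]
\label{ass:metric}
The function $\csub$ is a metric on $\Sigma$, and remains a metric when a gap symbol is added at distance $\delta(\alpha)$ from each letter $\alpha$.
\end{assumption}

Then $d$ is a metric. We write $M$ for the largest cost of one operation.

\begin{definition}[Source]
A \emph{source} is a process $Y_t=\varphi(U_t)$, $t\ge1$, where $U$ is a finite irreducible aperiodic Markov chain with an arbitrary initial law, and $\varphi$ maps its states to $\Sigma$.
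\end{definition}

Markov chains on $\Sigma$ correspond to $\varphi=\mathrm{id}$. Fix $K\ge2$ sources and positive weights $w_1,\dots,w_K$ summing to one. Let $\mu_k$ be the law of the first $n$ letters of source $k$, and let $\mu=\sum_kw_k\mu_k$. Let $\bar Y^k$ be the stationary version of source $k$.

\begin{assumption}[Distinct components]
\label{ass:distinct}
The processes $\bar Y^1,\dots,\bar Y^K$ have pairwise distinct laws.
\end{assumption}

This follows from \eqref{eq:sep}. It cannot be dropped, since identical components cannot be told apart. Both assumptions are in force from now on. The letters $c,C$ denote positive constants that depend only on the mixture and the costs, and may change from line to line. The statements of this section hold for all sufficiently large $n$.

\subsection{Distinguishing Two Sources}

Typical words from different sources are distinguished by a polynomial fraction of all words.

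\begin{proposition}[Logarithmic margin]
\label{prop:poly}
There are sets $A_k\subset\Sigma^n$ with $\mu_k(A_k)\ge1-n^{-3}$ such that, for all $k\ne k'$, $a\in A_k$ and $b\in A_{k'}$,
\[
\mu\{y:|d(a,y)-d(b,y)|\ge c\log n\}\ge n^{-C}.
\]
\end{proposition}

Exact recovery requires much smaller exceptional sets. It also requires distinguishing words that lie in a prescribed set.

\begin{proposition}[Large margin]
\label{prop:large}
There is $c_0>0$ with the following property. Let $n^{6/7}\le\lambda\le c_0n$ and $\ell=\lfloor\lambda/\log n\rfloor$, and let $T\subset\Sigma^n$ satisfy $\mu(T)\ge1-1/n$. Then there are sets $A'_k\subset\Sigma^n$ with $\mu_k(A'_k)\ge1-e^{-2\lambda}$ such that, for all $k\ne k'$, $a\in A'_k$ and $b\in A'_{k'}$,
\[
\mu\{y\in T:|d(a,y)-d(b,y)|\ge c\ell\}\ge e^{-C\ell}.
\]
\end{proposition}

\subsection{Locating a Typical Word}

\begin{proposition}[Approximate identification]
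\label{prop:locate}
Set $\xi=n^{5/6}\log^2n$. There is $T_0\subset\Sigma^n$ with $\mu(T_0)\ge1-2n^{-3}$ such that, for all $a,b\in T_0$ with $d(a,b)>\xi$,
\[
\mu\{y:d(a,y)\ne d(b,y)\}\ge\exp(-Cn^{2/3}).
\]
\end{proposition}

\subsection{Isoperimetry within a Source}

\begin{lemma}
\label{lem:iso}
The following hold for each $k$.
\begin{enumerate}[label=(\roman*)]
\item If $B_1,\dots,B_q\subset\Sigma^n$ are at pairwise distance at least $C$ and $\mu_k(\bigcup_jB_j)\ge1-\tau$, then $\max_j\mu_k(B_j)\ge1-Cn\tau$.
\item If $E\subset\Sigma^n$ and $n^{2/3}\le\rho\le n$, then
\[
\mu_k\{x:d(x,E)\le\rho\}\ge e^{-Cn/\rho}\,\mu_k(E)^{1-c\rho/n}.
\]
\end{enumerate}
\end{lemma}

\section{Clustering Consistency}
\label{sec:clustering}

\subsection{The Mixture Model}

Let $(Z_i,X_i)_{i\le N}$ be independent, with $\PP(Z_i=k)=w_k$ and with $X_i$ of law $\mu_{Z_i}$ given $Z_i$. Let $\mathcal P^\star$ be the partition of $\{1,\dots,N\}$ according to the labels $Z_i$. The mixture is fixed as $n$ and $N$ grow. An estimator receives the alphabet, the costs, the horizon and the distance matrix. It receives neither the sequences nor $K$.

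\subsection{A Margin-Based Procedure}

The procedure has integer parameters $N_0,N_1,N_2$, a margin $L$ and a tolerance $\tau$. It uses three disjoint sets of observations: $N_0$ \emph{anchors}, $N_1$ \emph{probes} and $N_2$ \emph{validation sequences}. The \emph{profile} $\omega(x)$ of a word $x\in\Sigma^n$ is the vector of its distances to the anchors and the probes. By the triangle inequality,
\begin{equation}
\label{eq:lip}
\|\omega(x)-\omega(x')\|_\infty\le d(x,x').
\end{equation}
Let $\Theta$ be the array of distances between anchors and probes, and let $\mathcal D$ be the finite set $d(\Sigma^n\times\Sigma^n)$.

\begin{definition}[Rules and candidates]
A \emph{rule} with $K'$ classes assigns to each value of $\Theta$ sets $S_1,\dots,S_{K'}\subset\mathcal D^{N_0+N_1}$ at pairwise $\|\cdot\|_\infty$-distance at least $L$. Given anchor words and a mixture of $K'$ sources, the \emph{risk} of the rule is $\PP(\omega(X)\notin S_Z)$, where the probes and $(Z,X)$ are drawn independently from that mixture.

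A \emph{candidate} consists of $N_0$ anchor words in $\Sigma^n$ and a mixture of at most $\log n$ sources, each with at most $\log n$ hidden states. Its weights and its initial and transition probabilities must be multiples of $N^{-4}$. To each candidate we attach, before seeing the data, a rule of minimal risk for that candidate.
\end{definition}

\noindent\textbf{Procedure.} Evaluate the rule of every candidate at the observed $\Theta$. Accept the resulting family $(S_j)$ if
\begin{itemize}
\item at most $\tau N_2$ validation profiles lie outside $\bigcup_jS_j$, and
\item each $S_j$ contains at least $N_2/\log n$ validation profiles.
\end{itemize}
Return an accepted family with the largest number of sets, and label each observation by the set nearest to its profile. If no family is accepted, use a single label.

\medskip
Every step uses only entries of the distance matrix. The next lemma reduces the analysis to the existence of one good rule.

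\begin{lemma}[Selection]
\label{lem:select}
Let $n\to\infty$, $N\ge n$, $L\to\infty$, $N^{-1}\le\tau\le n^{-2}$ and $nN_0+\log^3n\,\log N=o(\tau N_2)$. Suppose that, with probability tending to one, the anchors admit a rule of risk at most $\tau/n$ under the true mixture. Then, with probability tending to one, the procedure returns exactly $K$ sets, which can be numbered so that
\[
\mu_k\{x:\omega(x)\notin S_k\}\le Cn\tau\qquad\text{for all }k.
\]
\end{lemma}

\subsection{Exact Recovery}

Set
\[
m=\min\{n,\lfloor(\log N)^{7/6}\rfloor\},
\]
and compute the OM distances between the prefixes of length $m$. Split the indices into three folds whose sizes differ by at most one. Run the procedure once for each fold, with $m$ in place of $n$, taking the anchors, probes and validation sequences from that fold, and with
\begin{equation}
\label{eq:param}
N_0=\lceil\exp(m^{7/10})\rceil,\quad N_1=N_2=\lfloor N/10\rfloor,\quad L=\frac{\log N}{\log^2m},\quad\tau=\frac{m^2N_0}{N}.
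\end{equation}
This is possible for large $N$. For each pair $i,j$, take the first fold containing neither index, and join $i$ to $j$ if its run gives them the same label. Let $\widehat{\mathcal P}$ be the partition into connected components, and let $\hat K$ be their number.

\begin{theorem}[Exact recovery without separation]
\label{thm:exact}
Under Assumptions~\ref{ass:metric} and~\ref{ass:distinct}, there is a constant $C_\star$, depending only on the mixture and the costs, such that
\[
\PP\bigl(\widehat{\mathcal P}=\mathcal P^\star\text{ and }\hat K=K\bigr)\longrightarrow1
\]
whenever $N\to\infty$ and $n\ge C_\star\log N$. In particular, this holds whenever $N\to\infty$ and $\log N=o(n)$.
\end{theorem}

No truncation takes place when $C_\star\log N\le n\le(\log N)^{7/6}$. For longer sequences, the required distances are intermediate values of the dynamic program that computes the full-length ones.

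\subsection{Recovery from Full-Length Distances}

\begin{theorem}[Polynomial sample size]
\label{thm:full}
Run the procedure once on the full-length distances, with
\[
N_0=\lceil N^{1/4}\rceil,\quad N_1=0,\quad N_2=\lceil N^{1/2}\rceil,\quad L=\sqrt{\log n},\quad\tau=n^{-2}.
\]
Under Assumptions~\ref{ass:metric} and~\ref{ass:distinct}, there are constants $A,C$, depending only on the mixture and the costs, with the following property. If $n\to\infty$ and $N\ge n^A$, then with probability tending to one the procedure returns exactly $K$ classes and, up to renumbering, mislabels at most $CN/n$ sequences.
\end{theorem}

\begin{remark}[Distinct rows of $\Gamma$]
\label{rmk:rows}
If the rows of $\Gamma$ are pairwise distinct, the argument of \cite[Theorem~3.8]{khalifa} already gives exact recovery from full-length distances, in polynomial time. Let $N\to\infty$ and $x=(\log N)/n\to0$. With probability tending to one, all normalized distances are within $x^{3/8}$ of their means given the labels. Then $n^{-1}\max_{h\ne i,j}|d(X_i,X_h)-d(X_j,X_h)|$ is at most $2x^{3/8}$ if $Z_i=Z_j$, and is bounded away from zero otherwise. It suffices to threshold it at $x^{1/4}$. The difficulty in Theorems~\ref{thm:exact} and~\ref{thm:full} lies in equal rows.
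\end{remark}

\section{Multichannel Hidden Markov Models}
\label{sec:hmm}

In \cite[Section~4]{khalifa}, each component is a finite irreducible aperiodic hidden chain that emits random letters of a product alphabet. The costs are positively weighted sums of metric costs on the channels, so they satisfy Assumption~\ref{ass:metric}. The separation hypothesis of \cite[Theorem~4.2]{khalifa} can be dispensed with in the same way as \eqref{eq:sep}.

\begin{corollary}
\label{cor:hmm}
Theorems~\ref{thm:exact} and~\ref{thm:full} hold for every mixture of such hidden Markov models whose stationary observed processes have pairwise distinct laws.
\end{corollary}

\section{An Illustration}
\label{sec:example}

Let $\Sigma$ be the disjoint union of two halves of $q=300$ letters each, and let $\zeta=1/(8q)$. For $k=1,2$, source $k$ has i.i.d.\ letters. Each letter is uniform on the $k$-th half with probability $1-\zeta$, and uniform on the other half otherwise. These are Markov chains with distinct positive kernels. Take $\delta\equiv1$. A substitution costs $2$ within a half and $t\in[1,2]$ across the halves. Both assumptions hold for every such $t$.

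\begin{proposition}
\label{prop:example}
Let $N\to\infty$ and $\log N=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item If $t=1$, then $\Gamma_{12}<\Gamma_{11}=\Gamma_{22}$. With probability tending to one, single, complete and average linkage, and every nearest-medoid partition with two medoids, fail to return $\mathcal P^\star$.
\item For some $t\in(1,2)$, we have $\Gamma_{11}=\Gamma_{12}=\Gamma_{22}$. All off-diagonal normalized distances then converge in probability, uniformly, to one number.
\end{enumerate}
\end{proposition}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

A \emph{factor} of $x$ is a word $x_I$, where $I$ is a possibly empty interval. If $|v|=|J|$, then $y[J,v]$ denotes $y$ with $y_J$ overwritten by $v$. Put
\[
\|x\|=\sum_i\delta(x_i),\qquad\Lambda(x,y)=\|x\|+\|y\|-d(x,y).
\]
Writing $d$ as a minimum over alignments shows that $\Lambda(x,y)$ is the largest total score of an increasing matching of $x$ with $y$ \cite[Lemma~2.6]{khalifa}. A matched pair scores
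\[
s(\alpha,\beta)=\delta(\alpha)+\delta(\beta)-\csub(\alpha,\beta)\in[0,\,2\min\{\delta(\alpha),\delta(\beta)\}].
\]
Hence $\Lambda(x,y)\le2\min\{\|x\|,\|y\|\}$ and $\Lambda(x,x)=2\|x\|$. The score $\Lambda$ is superadditive under concatenation, is nondecreasing under extension, and changes by at most $2M$ under one edit. For every factorization $y=v_1\cdots v_q$, there is a factorization $x=u_1\cdots u_q$ with $\Lambda(x,y)=\sum_i\Lambda(u_i,v_i)$. Applying this to $y[J,v]$ gives
\begin{equation}
\label{eq:local}
\Lambda(x,y[J,v])-\Lambda(x,y)\le\max_{u\text{ factor of }x}\{\Lambda(u,v)-\Lambda(u,y_J)\}.
\end{equation}
A matching can be drawn as a monotone path of unit steps from $(0,0)$ to $(|x|,|y|)$, in which a matched pair takes two consecutive steps. Cutting this path at a vertex loses a score of at most $2M$.

Let $\Sigma_k$ be the set of letters that source $k$ can emit, and define
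\begin{gather*}
\delta_k=\E\,\delta(\bar Y^k_1),\qquad s_k(\alpha)=\max_{\beta\in\Sigma_k}s(\alpha,\beta),\\
h_k(u,j)=\E\,\Lambda(u,\bar Y^k_{1:j}),\qquad H_{kk'}(p,j)=\E\,h_{k'}(\bar Y^k_{1:p},j).
\end{gather*}
By superadditivity, $H_{kk'}(j,j)/j$ converges to its supremum, which equals $\delta_k+\delta_{k'}-\Gamma_{kk'}$ by the definition of $\Gamma$.

Fix $r$ such that, for each hidden chain, all transition probabilities in $r$ or more steps are at least $c$. The \emph{core} $v^\circ$ of a word $v$ is obtained by removing its first $r$ and last $r$ letters. Let $\mathcal F_J$ be the $\sigma$-field generated by the hidden states outside $J$.

\begin{lemma}[Standard estimates]
\label{lem:std}
Let $Y$ be source $k$.
\begin{enumerate}[label=(\roman*)]
\item If $g:\Sigma^p\to\R$ changes by at most $D$ when one letter changes, then, uniformly in the initial law,
\[
\PP\bigl(|g(Y_{1:p})-\E g(\bar Y^k_{1:p})|\ge t\bigr)\le C\exp\bigl(-ct^2/(D^2p)\bigr).
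\]
\item Let $|J|=\ell>2r$. Given $\mathcal F_J$, each value of $Y_J$ has probability zero or at least $e^{-C\ell}$, and the law of $Y_J^\circ$ is at least $c$ times its stationary law. Hence, if $Y\sim\mu_k$ and $v$ is a factor of length $\ell$ of a word in the support of $\mu_k$,
\begin{equation}
\label{eq:glue}
\PP\bigl(d(Y,Y[J,v])\le2Mr\mid\mathcal F_J\bigr)\ge e^{-C\ell}.
\end{equation}
\item The function $j\mapsto h_k(u,j)$ is nondecreasing and concave, and vanishes at $0$.
\item There is an integer $C_0$ such that $H_{kk'}(C_0j,j)\ge j\,\E s_k(\bar Y^{k'}_1)-C$ for all $j$.
\item $0\le(2\delta_k-\Gamma_{kk})j-H_{kk}(j,j)\le C\sqrt{j\log(j+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a stationary hidden chain, this is the bounded-difference inequality of \cite[Corollary~2.10]{paulin}. Any other initial law gives a path law with bounded density with respect to the stationary one.

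(ii) The conditional probability of a hidden path on $J$ is a product of $\ell+1$ initial or transition probabilities, divided by a number at most one. Summing over the first $r$ and last $r$ states leaves at least $c^2$ times the product of the transition probabilities along the core.

(iii) We use the crossing argument of \cite{apostolico}. The alignment grid, with one diagonal edge per cell, is planar. So a path from $(0,0)$ to $(|u|,j+1)$ meets any path from $(0,1)$ to $(|u|,j)$ at a vertex. Exchanging their tails gives
\[
\Lambda(u,y_{1:j+1})+\Lambda(u,y_{2:j})\le\Lambda(u,y_{1:j})+\Lambda(u,y_{2:j+1}).
\]
Concavity follows by stationarity. The other two claims are clear.

(iv) The time needed to see every letter of $\Sigma_k$ has an exponential tail, uniformly in the starting state. For large $C_0$, the word $\bar Y^k_{1:C_0j}$ therefore contains every word of $\Sigma_k^j$ as a subsequence, with probability at least $1-e^{-j}$.

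(v) This is \cite[Propositions~2.7 and~4.1]{khalifa}, which builds on \cite{alexander,houdre}. We recall a short argument, as in \cite{rhee}. Superadditivity and symmetry give $H_{kk}(p,j-p)\le H_{kk}(j,j)/2$. Cut an optimal path for two words of length $2j$ into four pieces of $j$ steps. By (i), applied to each word in turn, and a union bound over the possible pieces,
\[
H_{kk}(2j,2j)\le2H_{kk}(j,j)+C\sqrt{j\log(j+1)}.
\]
Divide by $2j$ and sum along $j,2j,4j,\dots$
\end{proof}

We set $\sigma=\sqrt n\log n$. By (i), for $p\le n$ and bounded $D$, deviations of size $\sigma$ have probability at most $Ce^{-c\log^2n}$. They can therefore be excluded for polynomially many functions at once.

\subsection{Proofs for Section~\ref{sec:OM}}

Fix $r_0$ such that the laws of the words $\bar Y^k_{1:r_0}$ are pairwise distinct. The \emph{test functions} of a word $u$ are
\[
\|u\|,\qquad\sum_is_{k'}(u_i),\qquad h_{k'}(u,j)\qquad(k'\le K,\ j\le n),
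\]
together with the numbers of occurrences in $u$, as a factor, of each word of length $r_0$. Given $\eps>0$ and $\ell\le n/2$, a word $u\in\Sigma_k^p$ with $p\le2\ell$ is \emph{$k$-regular} if every test function of $u$ is within $\eps\ell$ of its mean at $\bar Y^k_{1:p}$. By Lemma~\ref{lem:std}(i), for source $k$ and any interval $I$ with $|I|\le2\ell$,
\begin{equation}
\label{eq:irreg}
\PP(Y_I\text{ is not $k$-regular}\mid\text{hidden states before }I)\le Cne^{-c\eps^2\ell}.
\end{equation}
Below, $\eps$ is a small constant and $\ell\to\infty$. The constants in $O(\eps\ell)$ do not depend on $\eps$.

If $v$ is $k$-regular of length $\ell$, then
\begin{equation}
\label{eq:self}
\Lambda(v,v)-h_k(v,\ell)=\Gamma_{kk}\ell+O(\eps\ell).
\end{equation}
This is what $v$ gains from facing a copy of itself instead of a random word. The next lemma shows that, when the limits coincide, a word from another source gains strictly less from facing $v$, whatever its length.

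\begin{lemma}[Strict loss across sources]
\label{lem:gap}
Suppose that
\begin{equation}
\label{eq:tie}
\Gamma_{11}=\Gamma_{12}=\Gamma_{22}=:\gamma,\qquad\delta_1\le\delta_2.
\end{equation}
There is $\kappa\in(0,\gamma/2]$ such that the following holds for all small $\eps$ and then all large $\ell$. Let $v$ be $1$-regular of length $\ell$. Let $u$ be a word over $\Sigma_2$ that is $2$-regular or has a $2$-regular factor of length $2\ell$. Then
\[
\Lambda(u,v)-h_1(u,\ell)\le(\gamma-\kappa)\ell.
\]
\end{lemma}

\begin{proof}
Write $p=|u|$ and $G=\Lambda(u,v)-h_1(u,\ell)$. Some word of length $r_0$ has different stationary frequencies in the two sources. One edit changes its number of occurrences by at most $r_0$, and has a cost bounded below. So there is $c_1>0$ such that $d(u,v)\ge c_1\ell$ whenever $|p-\ell|\le\theta\ell$, for all small enough $\theta$ and $\eps$. The same count shows that $\gamma>0$. Fix such a $\theta<1$ with $3M\theta\le c_1/2$.

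\emph{Case 1: $|p-\ell|\le\theta\ell$.} We have
\[
\Lambda(u,v)\le(\delta_1+\delta_2+M\theta-c_1+2\eps)\ell,\qquad
h_1(u,\ell)\ge H_{21}(\ell,\ell)-(2M\theta+\eps)\ell.
\]
Thus $G\le(\gamma-c_1/2)\ell+O(\eps\ell)$.

\emph{Case 2: $p<(1-\theta)\ell$.} Both $h_1(u,\ell)$ and $h_2(v,p)$ are within $\eps\ell$ of $H_{21}(p,\ell)$. The inequality $d(y,v)\le d(y,u)+d(u,v)$ reads
\[
\Lambda(u,v)-\Lambda(y,v)\le2\|u\|-\Lambda(u,y).
\]
Averaging over $y=\bar Y^2_{1:p}$ gives
\[
G\le2\|u\|-h_2(u,p)+2\eps\ell\le\gamma(1-\theta)\ell+O(\eps\ell).
\]

\emph{Case 3: $p>(1+\theta)\ell$.} Let $\bar s=\E s_2(\bar Y^1_1)$, so that $\bar s\le2\delta_1\le\delta_1+\delta_2$. Then $\Lambda(u,v)\le\sum_is_2(v_i)\le(\bar s+\eps)\ell$. Put $j=\lfloor\theta\ell/C_0\rfloor$. Since $u$ has a regular factor of length at least $(1+\theta)\ell$, Lemma~\ref{lem:std}(iv) gives
\begin{align*}
h_1(u,\ell)&\ge H_{21}(\ell-j,\ell-j)+H_{21}(C_0j,j)-\eps\ell\\
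&\ge(\delta_1+\delta_2-\gamma)(\ell-j)+\bar sj-O(\eps\ell).
\end{align*}
Hence $G\le\gamma(\ell-j)+O(\eps\ell)$.

We may take $\kappa=\frac12\min\{c_1/2,\gamma\theta/C_0\}$.
\end{proof}

In the next three proofs, for given words $a$ and $b$, we write
\[
F(y)=d(b,y)-d(a,y)=\Lambda(a,y)-\Lambda(b,y)+\|b\|-\|a\|.
\]
This function is $2$-Lipschitz for $d$. Call $x\in\Sigma^n$ \emph{$k$-balanced} if $\mu_k(x)>0$ and $|\E\,d(x,\bar Y^{k'}_{1:n})-\Gamma_{kk'}n|\le\eps n$ for all $k'$. This fails with $\mu_k$-probability at most $Ce^{-c\eps^2n}$.

The sets $A_k$ and $A'_k$ will consist of $k$-balanced words. Let $a$ be $k$-balanced and $b$ be $k'$-balanced, and suppose that $\Gamma_{kk},\Gamma_{kk'},\Gamma_{k'k'}$ are not all equal. Choose $j\in\{k,k'\}$ with $\Gamma_{kj}\ne\Gamma_{k'j}$. For small $\eps$, Lemma~\ref{lem:std}(i) gives $\mu_j\{|F|\ge cn\}\ge1/2$. This implies the conclusions of Propositions~\ref{prop:poly} and~\ref{prop:large} for the pair $a,b$. In both proofs we may therefore assume, after renumbering, that $(k,k')=(1,2)$ and that \eqref{eq:tie} holds.

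\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $\ell=\lceil C_1\log n\rceil$. Let $A_k$ consist of the $k$-balanced words whose factors of length at most $2\ell$ are all $k$-regular. By \eqref{eq:irreg}, $\mu_k(A_k)\ge1-n^{-3}$ if $C_1$ is large.

Fix $a\in A_1$ and $b\in A_2$, and let $Y\sim\mu_1$. For large $C_1$, with probability at least $1/2$,
\begin{equation}
\label{eq:neutral}
|\Lambda(u,Y_J)-h_1(u,\ell)|\le\eps\ell
\end{equation}
for all factors $u$ of $a$ or $b$ and all intervals $J$ of length $\ell$.

Take an optimal path for $(a,Y)$, and let $f(t)$ be the difference of its two coordinates after $t$ steps. The integer $f(t+2\ell)-f(t)$ is even, and changes by at most $2$ when $t$ increases by one. If it never vanished, it would have constant sign. Then $|f(2\ell\lfloor n/\ell\rfloor)|\ge2\lfloor n/\ell\rfloor>2\ell$, contradicting $f(2n)=0$. So some piece of the path aligns $a_I$ with $Y_J$, where $|I|=|J|=\ell$. On the event \eqref{eq:neutral}, equation \eqref{eq:self} gives
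\[
\Lambda(a,Y[J,a_I])-\Lambda(a,Y)\ge2\|a_I\|-\Lambda(a_I,Y_J)-4M\ge\gamma\ell-O(\eps\ell).
\]
By \eqref{eq:local} and Lemma~\ref{lem:gap}, the corresponding increase for $b$ is at most $(\gamma-\kappa+\eps)\ell$. Hence $F(Y[J,a_I])-F(Y)\ge\kappa\ell/2$.

It follows that either $\PP(|F(Y)|\ge\kappa\ell/4)\ge1/4$, or some deterministic pair $(I,J)$ satisfies
\[
\PP\bigl(|F(Y[J,a_I])|\ge\kappa\ell/4\bigr)\ge1/(4n^2).
\]
The last event belongs to $\mathcal F_J$. By \eqref{eq:glue}, in both cases $\PP(|F(Y)|\ge\kappa\ell/5)\ge e^{-C\ell}/(4n^2)$. Since $\mu\ge w_1\mu_1$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
The words $a$ and $b$ may now have irregular stretches much longer than $\ell$. We must plant a piece of $a$ that avoids those of $a$ and does not resemble those of $b$. The constants are chosen in the order $\eps,C_2,C_3,c_0$.

\emph{Step 1: returning to $T$.} Let $Y\sim\mu_k$ and $|J|=\ell$. Let $T_J$ be the $\mathcal F_J$-measurable set of words $v'$ with $\PP(Y_J=v'\mid\mathcal F_J)>0$ and $Y[J,v']\in T$. For $v\in\Sigma^\ell$, put
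\[
g_{k,J}(v)=\E\min\{M\ell,\,d(v,T_J)\},
\]
where $d(v,\emptyset)=\infty$. This function changes by at most $M$ when one letter changes. Let $V$ be an independent copy of $\bar Y^k_{1:\ell}$, and let $T_J^\circ$ be the set of cores of the words in $T_J$. By Lemma~\ref{lem:std}(ii),
\[
\PP(V^\circ\notin T_J^\circ)\le C\,\PP(Y_J^\circ\notin T_J^\circ)\le C\,\PP(Y\notin T)\le C/n.
\]
Therefore $\E g_{k,J}(V)\le2Mr+C\ell/n\le\eps\ell$.

\emph{Step 2: the sets $A'_k$.} Let $D_k(x)$ be the union of the intervals $I$ with $|I|\le2\ell$ for which $x_I$ is not $k$-regular. If $|D_k(x)|>C_2\lambda$, a maximal disjoint family of such intervals has at least $C_2\lambda/(6\ell)$ members. By \eqref{eq:irreg} and a union bound, for large $C_2$,
\[
\mu_k\{x:|D_k(x)|>C_2\lambda\}\le(Cn^3e^{-c\eps^2\ell})^{C_2\lambda/(6\ell)}\le e^{-3\lambda}.
\]

Cut $x$ into $R=\lceil n/\ell\rceil$ consecutive \emph{blocks} of length $\ell$, the last one possibly shorter. Let $z$ be a word of length at most $C_2\lambda$, which is at most $n$ for small $c_0$. Call a block $v$ \emph{good for $z$} if it has length $\ell$, is $k$-regular, and satisfies
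\[
\max_Jg_{k,J}(v)\le2\eps\ell,\qquad\Lambda(u,v)\le h_k(u,\ell)+\eps\ell\quad\text{for every factor $u$ of $z$}.
\]
Under $\mu_k$, given the past, a full block fails to be good for $z$ with probability at most $Cn^2e^{-c\eps^2\ell}$. So the probability that, for some $z$, more than $C_3\lambda/\ell$ full blocks are not good for $z$ is at most
\[
|\Sigma|^{C_2\lambda+1}(Cn^3e^{-c\eps^2\ell})^{C_3\lambda/\ell}\le e^{-3\lambda}
\]
for large $C_3$. Let $A'_k$ be the set of $k$-balanced words outside these two exceptional events. For small $c_0$, we have $\mu_k(A'_k)\ge1-3e^{-3\lambda}\ge1-e^{-2\lambda}$.

Fix $a\in A'_1$ and $b\in A'_2$. Let $z$ be the word formed by the letters of $b$ in $D_2(b)$. Call a block of $a$ \emph{good} if it is good for $z$, and \emph{bad} otherwise. For small $c_0$, there are at most $C_3\lambda/\ell+1\le\eps^2n/\ell$ bad blocks. Every good block $v$ satisfies
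\begin{equation}
\label{eq:bgain}
\max_{u\text{ factor of }b}\{\Lambda(u,v)-h_1(u,\ell)\}\le(\gamma-\kappa)\ell.
\end{equation}
Indeed, a factor lying inside $D_2(b)$ is a factor of $z$, and contributes at most $\eps\ell$. Any other factor contains a position outside $D_2(b)$. It is then $2$-regular or has a $2$-regular factor of length $2\ell$, so Lemma~\ref{lem:gap} applies.

\emph{Step 3: allotting exactly $\ell$ letters to a good block.} Denote the blocks of $a$ by $a^{(1)},\dots,a^{(R)}$. We claim that there are integers $j_i\ge0$ with sum $n$ such that $j_i=\ell$ for some good block, and
\begin{equation}
\label{eq:alloc}
\sum_ih_1(a^{(i)},j_i)\ge h_1(a,n)-O(\eps\ell).
\end{equation}
By concentration, some $y\in\Sigma^n$ satisfies $|\Lambda(u,y_J)-h_1(u,|J|)|\le\sigma$ for all factors $u$ of $a$ and all intervals $J$. Factorize $y$ optimally against the blocks of $a$. The resulting lengths $j_i$ satisfy \eqref{eq:alloc}, because $(R+1)\sigma=O(n^{9/14}\log^2n)=o(\ell)$. We now adjust them.

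If some good block has $|j_i-\ell|\le\eps\ell$, transfer at most $\eps\ell$ letters to or from it, at a loss of at most $2M\eps\ell$. Otherwise some good block has $j_i<(1-\eps)\ell$, since $(1+\eps)(1-\eps^2)>1$. There are then two cases.
\begin{itemize}
\item Another good block has $j_{i'}>\ell$. Transfer letters from $i'$ to $i$ until one of the two lengths equals $\ell$. By concavity, $H_{11}(\ell,j_i)+H_{11}(\ell,j_{i'})$ does not decrease. By regularity, the loss is at most $4\eps\ell$.
\item All good blocks have fewer than $(1-\eps)\ell$ letters. The bad blocks then hold at least $\eps n$ letters, so one of them has $j_{i'}\ge\ell/\eps$. Transfer $\ell-j_i$ letters from $i'$ to $i$. By Lemma~\ref{lem:std}(iii), the loss is at most $(\ell/j_{i'})\,h_1(a^{(i')},j_{i'})\le2M\eps\ell$.
\end{itemize}
This proves the claim.

\emph{Step 4: planting.} Cut $\{1,\dots,n\}$ into consecutive intervals of lengths $j_1,\dots,j_R$. Let $v$ be the good block found in Step~3, and $J$ its interval. Write $\bar Y=\bar Y^1_{1:n}$. Superadditivity, \eqref{eq:alloc} and \eqref{eq:self} give
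\[
\E\Lambda(a,\bar Y[J,v])\ge h_1(a,n)+\gamma\ell-O(\eps\ell).
\]
On the other hand, \eqref{eq:local}, \eqref{eq:bgain} and concentration give
\[
\E\Lambda(b,\bar Y[J,v])\le h_1(b,n)+(\gamma-\kappa)\ell+2\sigma.
\]
For small $\eps$, one of $|\E F(\bar Y)|$ and $|\E F(\bar Y[J,v])|$ is therefore at least $\kappa\ell/3$.

Let $Y\sim\mu_1$, and recall that $\sigma=o(\ell)$. In the first case, $Y\in T$ and $|F(Y)|\ge\kappa\ell/4$ with probability at least $1/2$, as required. In the second case, concentration and Markov's inequality for $g_{1,J}(v)\le2\eps\ell$ show that, with probability at least $1/2$,
\[
|F(Y[J,v])|\ge\kappa\ell/4\qquad\text{and}\qquad d(v,T_J)\le8\eps\ell.
\]
This event belongs to $\mathcal F_J$. On it, with conditional probability at least $e^{-C\ell}$, the word $Y_J$ is a point of $T_J$ nearest to $v$. In that case $Y\in T$ and $|F(Y)|\ge\kappa\ell/4-16\eps\ell\ge\kappa\ell/5$.
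\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Let $T_{0,k}$ be the set of words of $A_k$ in which, for every $p$, all factors $u$ of length $p$ satisfy
\[
\bigl|\|u\|-\delta_kp\bigr|\le\sigma,\qquad|h_k(u,j)-H_{kk}(p,j)|\le\sigma\quad(j\le n),
\]
and all pairs $u,u'$ of non-overlapping factors of length $p$ satisfy
\begin{equation}
\label{eq:norepeat}
d(u,u')\ge\Gamma_{kk}p-\sigma.
\end{equation}
By Lemma~\ref{lem:std}(i), used twice for \eqref{eq:norepeat}, $\mu_k(T_{0,k})\ge1-2n^{-3}$. Put $T_0=\bigcup_kT_{0,k}$. Proposition~\ref{prop:poly} handles words from different sets $T_{0,k}$. So let $a,b\in T_{0,k}$, and write $\gamma=\Gamma_{kk}$ and $\bar Y=\bar Y^k_{1:n}$. If $\gamma=0$, Lemma~\ref{lem:std}(v) gives $d(a,b)\le\E d(a,\bar Y)+\E d(b,\bar Y)\le C\sigma\le\xi$. We may thus assume $\gamma>0$.

Let $\ell=\lfloor n^{2/3}\rfloor$, and suppose that $\mu_k\{F\ne0\}<e^{-C\ell}/2$, with the constant of \eqref{eq:glue}. It suffices to show that $d(a,b)\le\xi$.

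\emph{Step 1: every window of $a$ nearly occurs in $b$.} Let $|I|=\ell$ and $Y\sim\mu_k$. By \eqref{eq:glue}, the event $|F(Y[I,a_I])|>4Mr$ has probability less than $1/2$. By concentration, both $\E F(\bar Y)$ and $\E F(\bar Y[I,a_I])$ are $O(\sigma)$. Cutting both words at the endpoints of $I$ and using Lemma~\ref{lem:std}(v), we get
\[
\E\Lambda(a,\bar Y[I,a_I])-\E\Lambda(a,\bar Y)\ge\gamma\ell-C\sigma.
\]
The same bound therefore holds with $b$ as the first argument. By \eqref{eq:local} and concentration, some factor $u$ of $b$ satisfies
\begin{equation}
\label{eq:copy}
\Lambda(u,a_I)-h_k(u,\ell)\ge\gamma\ell-C\sigma.
\end{equation}

Let $p=|u|$, and note that $\Lambda(u,a_I)\le2\delta_k\min\{p,\ell\}+2\sigma$. If $p\le\ell$, then $h_k(u,\ell)\ge H_{kk}(p,p)-\sigma$, so the left side of \eqref{eq:copy} is at most $\gamma p+C\sigma$. If $p>\ell$, put $j=\min\{\ell,\lfloor(p-\ell)/C_0\rfloor\}$. Since $s_k=2\delta$ on $\Sigma_k$, Lemma~\ref{lem:std}(iv) and (v) give
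\[
h_k(u,\ell)\ge(2\delta_k-\gamma)(\ell-j)+2\delta_kj-C\sigma,
\]
so the left side of \eqref{eq:copy} is at most $\gamma(\ell-j)+C\sigma$. As $\sigma=o(\ell)$, both cases force $|p-\ell|\le C\sigma$. Now \eqref{eq:copy} gives $\Lambda(u,a_I)\ge2\delta_k\ell-C\sigma$, and so $d(u,a_I)\le C\sigma$. Adjusting the endpoints of $u$, we may take $|u|=\ell$.

\emph{Step 2: the occurrences are in order.} Choose $0=i_0<\dots<i_q=n-\ell$ with consecutive differences in $[\ell/4,\ell/2]$. By Step~1, there are offsets $e_j$ such that the windows of length $\ell$ following position $i_j$ in $a$ and position $i_j+e_j$ in $b$ are within distance $C\sigma$. An optimal alignment of two such windows has $O(\sigma)$ gaps. So their factors at equal relative positions are also within distance $C\sigma$.

Let $p=\min\{\lfloor\ell/2\rfloor,|e_{j+1}-e_j|\}$. The factor of $a$ of length $p$ following $i_{j+1}$ lies in windows $j$ and $j+1$. Hence the factors of $b$ of length $p$ following $i_{j+1}+e_j$ and $i_{j+1}+e_{j+1}$ are within distance $C\sigma$. They do not overlap, so \eqref{eq:norepeat} gives $p\le C\sigma$, and thus $|e_{j+1}-e_j|\le C\sigma$. Since $e_0\ge0\ge e_q$, both $e_0$ and $e_q$ are $O(q\sigma)$. Cutting $a$ at the points $i_j$ and $b$ at the points $i_j+e_j$ now yields
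\[
d(a,b)\le Cq\sigma\le Cn^{5/6}\log n\le\xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
(i) Let $X,X'$ be independent with law $\mu_k$. Put $B=\bigcup_jB_j$ and $W_i=X'_{1:i}X_{i+1:n}$ for $0\le i\le n$. By the choice of $r$, the law of $W_i$ outside the positions $i+1,\dots,i+r$ is at most $C$ times the corresponding marginal of $\mu_k$. Hence $\PP(d(W_i,B)>Mr)\le C\tau$.

With probability at least $1-Cn\tau$, we thus have $X,X'\in B$ and $d(W_i,B)\le Mr$ for all $i$. Moreover, $d(W_i,W_{i+1})\le M$. If the sets are more than $M(2r+1)$ apart, $X$ and $X'$ then belong to the same one. So $\max_j\mu_k(B_j)\ge\sum_j\mu_k(B_j)^2\ge1-Cn\tau$.

(ii) Cut $\{1,\dots,n\}$ into $R=\lceil4Mn/\rho\rceil+1$ nearly equal intervals, each of length at most $\rho/(2M)$. Erase the first $r$ positions of each. Under $\mu_k$, the joint law of the $R$ remaining pieces is within a factor $e^{\pm CR}$ of the product $\nu$ of their stationary laws.

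Let $E'$ be the image of $E$ under erasure. Let $E'_i$ be the set of tuples that agree with an element of $E'$ except possibly in piece $i$. The Loomis--Whitney inequality for product measures \cite{finner} states that $\nu(E')^{R-1}\le\prod_i\nu(E'_i)$. So $\nu(E'_i)\ge\nu(E')^{1-1/R}$ for some $i$. A word whose image lies in $E'_i$ is within distance $MrR+\rho/2\le\rho$ of $E$. The claim follows because $R\le Cn/\rho$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:clustering}}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Some family with $K$ sets is accepted.} For large $n$, one candidate consists of the true anchors and a rounding of the true mixture. Rounding changes the joint law of the probes and $(Z,X)$ by at most $CnN\cdot N^{-4}\le C\tau/n$ in total variation. On the event in the hypothesis, the rule attached to this candidate therefore has true risk at most $C\tau/n$. By Markov's inequality, with probability tending to one, at most $\tau N_2$ validation sequences have $\omega(X_i)\notin S_{Z_i}$. The label frequencies converge to the positive weights $w_k$, so this family is accepted with probability tending to one.

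\emph{No accepted family splits a component.} Condition on the anchors and the probes. The number of candidates is at most $\exp(CnN_0+C\log^3n\log N)$. Each now determines fixed sets $B_j=\omega^{-1}(S_j)$, which are at pairwise distance at least $L$ by \eqref{eq:lip}. By Chernoff's bound, a family violating
\begin{equation}
\label{eq:accepted}
\mu\Bigl(\bigcup_jB_j\Bigr)\ge1-2\tau,\qquad\min_j\mu(B_j)\ge\frac1{2\log n}
\end{equation}
is accepted with probability at most $e^{-\tau N_2/4}$. By a union bound, with probability tending to one, all accepted families satisfy \eqref{eq:accepted}.

For such a family, Lemma~\ref{lem:iso}(i) gives indices $j(k)$ with $\mu_k(B_{j(k)})\ge1-Cn\tau$. Any index $j$ not of this form would have $\mu(B_j)\le Cn\tau\le C/n$, contrary to \eqref{eq:accepted}. So $k\mapsto j(k)$ is onto, and the family has at most $K$ sets. The returned family therefore has exactly $K$ sets, and for it this map is a bijection.
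\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $C_\star=1/c_0$ and $\lambda=\log N$. For large $N$, we have $m^{6/7}\le\lambda\le c_0m$. The prefixes follow the same model at horizon $m$, so we write $n$ for $m$ from here on. The parameters \eqref{eq:param} satisfy the numerical conditions of Lemma~\ref{lem:select}. We first construct a rule of small risk.

\emph{Step 1: the anchors locate most probes.} Partition $\Sigma^n$ into \emph{cells} according to the vector of distances to the anchors. By Proposition~\ref{prop:locate}, except with probability
\[
|\Sigma|^{2n}\exp\bigl(-N_0e^{-Cn^{2/3}}\bigr)=o(1),
\]
any two words of $T_0$ in the same cell are within distance $\xi$. Fix anchors with this property.

Call a cell \emph{clean} if it has positive mass and $\mu(T_0\mid\text{cell})\ge9/10$. The other cells have total mass at most $10\mu(T_0^c)$. So the set $T$ of words of $T_0$ in clean cells has $\mu(T)\ge1-1/n$. In each clean cell, choose a representative belonging to $T_0$. If the probe $X_j$ lies in a clean cell, let $\hat X_j$ be its representative; this is a function of $\Theta$. Call the probe \emph{accurate} if $d(X_j,\hat X_j)\le\xi$. Given that it lies in any specified clean cell, a probe is accurate with probability at least $9/10$.

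\emph{Step 2: the probes provide a margin.} Apply Proposition~\ref{prop:large} to $T$, and let $c\ell$ be the margin it provides. For $a\in A'_k$ and $b\in A'_{k'}$ with $k\ne k'$, let $Q(a,b)$ be the set of probes $j$ in clean cells such that
\[
|d(a,\hat X_j)-d(b,\hat X_j)|\ge c\ell-2\xi.
\]
A probe belongs to $Q(a,b)$ with probability at least $e^{-C\ell}=N^{-o(1)}$, and membership depends only on its cell. By Chernoff's bound, the accurate probes form a strict majority of every $Q(a,b)$, except with probability at most $|\Sigma|^{2n}e^{-\sqrt N}\le N^{-2}$.

Let $S_k$ consist of the vectors $f\in\mathcal D^{N_0+N_1}$ for which some $a\in A'_k$ has the following property: for every $b\in\bigcup_{k'\ne k}A'_{k'}$, a strict majority of the probes $j\in Q(a,b)$ satisfy $|f_j-d(a,\hat X_j)|\le\xi$.

Suppose that $f\in S_k$ and $f'\in S_{k'}$, with $k\ne k'$ and witnesses $a$ and $b$. The two majorities in $Q(a,b)=Q(b,a)$ intersect, so
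\[
\|f-f'\|_\infty\ge c\ell-4\xi\ge L.
\]
Here we used $\xi=o(\ell)$, which holds because $5/6<6/7$. Thus $(S_k)$ is a rule. When the accurate probes form all the majorities, $\omega(a)\in S_k$ for every $a\in A'_k$. The risk is therefore at most $2N^{-2}\le\tau/n$.

\emph{Step 3: from small error to no error.} By Lemma~\ref{lem:select}, with probability tending to one, a given run returns $K$ sets $\hat S_k$ such that $B_k=\omega^{-1}(\hat S_k)$ satisfies
\[
\mu_k(B_k^c)\le Cn^3N_0/N.
\]
This bound exceeds $1/N$, and we use the margin to improve it. Let $E_k=\{x:d(x,B_k)>L/3\}$. By \eqref{eq:lip}, every word outside $E_k$ receives the label $k$. Every word within distance $L/3$ of $E_k$ lies outside $B_k$. Lemma~\ref{lem:iso}(ii) with $\rho=L/3$ gives
\[
(1-cL/n)\log\mu_k(E_k)\le-\lambda+2n^{7/10}.
\]
The right side is negative, so
\[
\log\bigl(N\mu_k(E_k)\bigr)\le3n^{7/10}-\frac{c\lambda L}{n}\le3n^{7/10}-\frac{c\,n^{5/7}}{\log^2n}\longrightarrow-\infty.
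\]
The observations outside the fold are independent of the run. By a union bound, they are all labelled correctly with probability tending to one. When this holds for the three runs, $i$ and $j$ are joined exactly when $Z_i=Z_j$. Finally, all $K$ labels occur with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Proposition~\ref{prop:poly}, the sets $\omega(A_k)$ are at pairwise distance at least $c\log n\ge L$, except with probability $|\Sigma|^{2n}\exp(-N_0n^{-C})$. This tends to zero if $A$ is large. These sets form a rule of risk at most $n^{-3}=\tau/n$. The numerical conditions of Lemma~\ref{lem:select} hold when $A>12$.

So, with probability tending to one, $K$ sets are returned, and the unused observations are mislabelled independently given the run, each with probability at most $C/n$. Chernoff's bound and $N_0+N_2\le N/n$ complete the proof.
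\end{proof}

\subsection{Proofs for Sections~\ref{sec:hmm} and~\ref{sec:example}}

\begin{proof}[Proof of Corollary~\ref{cor:hmm}]
Let $P$ be the hidden kernel of a component, and $e(z,\alpha)$ the probability that state $z$ emits $\alpha$. The pairs $(z,\alpha)$ with $e(z,\alpha)>0$ form a Markov chain with transition probabilities $P(z,z')e(z',\alpha')$. Its $j$-step probabilities are $P^j(z,z')e(z',\alpha')$, so it is irreducible and aperiodic. The observed process is a function of this chain, hence a source.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
By symmetry, $\Gamma_{11}=\Gamma_{22}$. A matched pair scores $2$ if its letters are equal, $2-t$ if they lie in opposite halves, and $0$ otherwise. Two independent letters of source $1$ agree with probability between $1/(2q)$ and $1/q$.

Let $t=1$. Two independent words of source $1$ have a common subsequence of length at least $n/4$ with probability at most $4^nq^{-n/4}\to0$. Each pair from opposite halves uses a letter of the second half, and the two words contain $(2\zeta+o(1))n$ such letters. Hence $\Gamma_{11}\ge3/2-2\zeta$. The alignment without gaps gives $\Gamma_{12}\le1+2\zeta<\Gamma_{11}$.

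Let $t=2$. Between words of different sources, each pair of equal letters uses a letter from the rare half of one of the words. So $\Gamma_{12}\ge2-4\zeta=2-1/(2q)$. The alignment without gaps gives $\Gamma_{11}\le2-1/q<\Gamma_{12}$.

Each entry of $\Gamma$ is $1$-Lipschitz in $t$, so $\Gamma_{11}=\Gamma_{12}$ for some $t\in(1,2)$. For every $t$, Lemma~\ref{lem:std}(i) and a union bound give
\[
\max_{i\ne j}|d(X_i,X_j)/n-\Gamma_{Z_iZ_j}|\longrightarrow0\quad\text{in probability}.
\]
This proves (ii). For $t=1$, it shows that with probability tending to one every between-class distance is smaller than every within-class distance. The first agglomerative merge then joins different classes. Two medoids in one class split that class, and two medoids in different classes each attract the remaining points of the opposite class. This proves (i).
\end{proof}

\end{document}
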